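\documentclass[a4paper,11pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bC}{\breve{C}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\cont}{\mathrm{c}}
\newcommand{\tb}{\vartheta_{\mathrm{big}}}
\newcommand{\ts}{\vartheta_{\mathrm{small}}}
\newcommand{\tsp}{\vartheta_{\mathrm{SP}}}
\newcommand{\tr}{{\sf T}}
\DeclareMathOperator{\Tr}{Tr}

\title[Completely positive hierarchies in extremal geometry]{A short proof of exactness and convergence for completely positive hierarchies in extremal geometry}
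\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bekker's thesis shows that measurable independence numbers, densities of distance-avoiding sets, and the sphere-packing density have exact completely positive or copositive formulations, and that the associated P\'olya-type hierarchies converge. We give a short proof that needs no structure theory of the cones. The measurable problems reduce to a finite-subcover argument, and the packing problems to Tur\'an's theorem. The proof also gives convergence for hypergraphs with a thick edge set. For sphere packing it gives convergence over Schwartz functions, with a rate. Both questions were left open in the thesis.
\end{abstract}

\maketitle

\section{Introduction}

If a finite graph has adjacency matrix~$A$ and independence number~$\alpha$, then
\[
  \min\bigl\{\, x^{\tr}(I+A)x : x \geq 0,\ \textstyle\sum_i x_i = 1\,\bigr\} = 1/\alpha .
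\]
This is the theorem of Motzkin and Straus~\cite{MS}. De Klerk and Pasechnik~\cite{dKP} read it as an exact copositive program for~$\alpha$ and derived from it a converging hierarchy of linear programs. Bekker~\cite{Bekker} develops both results for four kinds of geometric problem:
\begin{enumerate}[label=\Roman*]
  \item independent sets of largest measure, such as spherical sets without orthogonal pairs;
  \item packings in compact spaces, such as spherical codes;
  \item densest subsets of~$\R^n$ that avoid prescribed distances;
  \item sphere packings in~$\R^n$.
\end{enumerate}
The thesis builds on work of DeCorte, Oliveira, and Vallentin~\cite{DOV} on~I and~III, of Bekker, Kuryatnikova, Oliveira, and Vera~\cite{BKOV} on~I, of Dobre, D\"ur, Frerick, and Vallentin~\cite{DDFV} and Kuryatnikova and Vera~\cite{KV} on~II, and of Cohn and Elkies~\cite{CE} on~IV. Its central result is the list of exactness and convergence statements tabulated in its conclusion. We collect the whole list in Theorem~\ref{thm:main} and prove it. The comparisons with moment hierarchies and the two applications in~\cite{Bekker} are separate results, which we do not treat.

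\subsection{Notation and the programs}
The cones and programs below are those of~\cite{Bekker}.

\subsubsection*{Finite measure spaces}
Let~$(V,\mu)$ be a finite, countably generated measure space and let~$k \geq 2$. A \emph{tensor} is a symmetric function in~$L^2(V^k)$. The tensors~$\phi^{\otimes k}$ with~$\phi \geq 0$ generate the closed convex cone~$\CP(V,k)$. For a tensor~$Z$, let~$\T_rZ(x_1,\dots,x_{k+r})$ be the mean of~$Z(x_{i_1},\dots,x_{i_k})$ over all tuples of distinct indices. The \emph{P\'olya-type cone} is~$C_r(V,k) = \{\, Z : \T_r Z \geq 0\,\}$, and~$C_r(V,k)^*$ is its dual. Since $\langle \T_r Z, \phi^{\otimes(k+r)}\rangle = \langle Z, \phi^{\otimes k}\rangle (\int\phi)^r$, we have
\begin{equation}\label{eq:inclusion}
  \CP(V,k) \subseteq C_r(V,k)^* \qquad\text{for all } r.
\end{equation}
A tensor~$A$ is \emph{slice positive} if the kernel~$A_v = A(\cdot,\cdot,v)$ is positive semidefinite for almost every~$v \in V^{k-2}$. We then write~$\tau(A) = \int \Tr A_v\,dv$, which is the trace of~$\int A_v\,dv$.

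Let~$H = (V,E)$ be a $k$-uniform hypergraph, with~$E$ regarded as a symmetric subset of~$V^k$. Let~$\alpha(H)$ be the supremum of~$\mu(I)$ over measurable sets~$I$ that are \emph{independent}, meaning~$I^k \cap E = \emptyset$. For a cone~$\cC$, consider the supremum of~$\langle A, \1\rangle$ over slice-positive~$A \in \cC$ that vanish on~$E$. Under the normalization~$\tau(A) = 1$ it is called~$\tb(H,\cC)$. Over continuous~$A$ with~$\int A(x,\dots,x)\,d\mu(x) = 1$ it is called~$\ts(H,\cC)$.

Given a family of sets of positive measure, we take limits along its members~$U \ni v$, directed by reverse inclusion. Call~$v$ a \emph{density point} of~$S$ if~$\mu(S \cap U)/\mu(U) \to 1$. The family is a \emph{density system} if almost every point of every measurable set is a density point of that set. A metric is a \emph{density metric} if this holds for the balls centered at~$v$. There are two settings.
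\begin{itemize}
  \item The edge set~$E$ is \emph{thick} if it is measurable and, for some density system and every~$(v_1,\dots,v_k) \in E$, the fraction of~$U_1 \times \dots \times U_k$ that lies in~$E$ has a positive limit along~$U_i \ni v_i$.
  \item The hypergraph~$H$ is \emph{homogeneous} if~$V$ is a homogeneous space of a compact group~$\Gamma$ that preserves~$E$ and is metrized by a right-invariant density metric, and~$\mu$ is the image of the Haar probability measure~$\nu$. By Lebesgue's density theorem, the orthogonal group has such a metric.
\end{itemize}

\subsubsection*{Packing graphs}
A graph~$G$ on a compact metric space~$V$ is a \emph{packing graph} if each finite clique lies in an open clique. Here~$\alpha(G)$ is the largest cardinality of an independent set, which is finite. Among continuous symmetric kernels~$Z$, the cone~$C_r(V)_{\cont}$ is defined by~$\T_rZ \geq 0$ everywhere, and~$\COP(V)_{\cont}$ by~$\iint Z\,d\sigma\,d\sigma \geq 0$ for all finite measures~$\sigma \geq 0$. As in~\eqref{eq:inclusion}, the first lies in the second. Let~$\vartheta^*(G,\cC)$ be the infimum of all~$t$ for which some~$Z \in \cC$ is at most~$t-1$ on the diagonal and at most~$-1$ on pairs of distinct nonadjacent vertices.

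\subsubsection*{Euclidean space}
Write~$\lambda$ for Lebesgue measure, $Q_L = [-L/2,L/2]^n$, and $\psi\star\psi(x) = \int \psi(z)\psi(z+x)\,dz$. Let~$\CP_{\inv} \subseteq L^\infty(\R^n)$ be the weak*-closed convex cone generated by the functions~$\phi\star\phi$ with~$0 \leq \phi \in L^2(\R^n)$. Let~$\bC_r^*$ be the weak* closure of the set of functions~$\sum_i c_i\,\psi_i\star\psi_i$ such that~$\sum_i |c_i|\|\psi_i\|_2^2 < \infty$ and the trace-class kernel~$\sum_i c_i\,\psi_i\otimes\psi_i$ restricts to an element of~$C_r(U,2)^*$ for every Borel set~$U$ of finite positive measure. The dual cones of~$\CP_{\inv}$ and~$\bC_r^*$ in~$L^1(\R^n)$ are~$\COP_{\inv}$ and~$\bC_r$. By~\eqref{eq:inclusion}, we have~$\CP_{\inv} \subseteq \bC_r^*$ and~$\bC_r \subseteq \COP_{\inv}$.

Put~$Mf = \limsup_{L\to\infty} L^{-n}\int_{Q_L} f$. For~$D \subseteq (0,\infty)$, the graph~$G(D)$ on~$\R^n$ joins points whose distance is in~$D$, and~$m_D$ is the supremum of~$M\1_S$ over its measurable independent sets~$S$. Let~$\vartheta(G(D),\cC)$ be the supremum of~$Mf$ over continuous~$f \in \cC$ of positive type with~$f(0) = 1$ and~$f(x) = 0$ for~$\|x\| \in D$.

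Finally,~$\Delta_n$ is the supremum of~$\limsup_L |Y \cap Q_L|/L^n$ over sets~$Y \subseteq \R^n$ with all distances at least~$1$. For a function space~$X$, let~$\tsp^X(\cC)$ be the infimum of~$f(0)+g(0)$ over~$f, g \in X$ such that~$f$ is of positive type, $\int f = 1$, $g \in \cC$, and~$f(x)+g(x) \leq 0$ for~$\|x\| \geq 1$.

\subsection{The theorem}

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
  \item If~$H$ has a thick edge set and~$\alpha(H) > 0$, then
  \[ \alpha(H) = \tb(H,\CP(V,k)) = \lim_{r\to\infty}\tb(H,C_r(V,k)^*). \]
  \item If~$H$ is homogeneous and~$\alpha(H) > 0$, then~$\alpha(H)^{k-1} = \ts(H,\CP(V,k))$. If moreover~$H$ is the graph on~$V = S^{n-1}$, $n \geq 3$, that joins points whose inner product lies in a given subset of~$(-1,1)$, then~$\alpha(H) = \lim_r \ts(H,C_r(V,2)^*)$.
  \item If~$G$ is a packing graph on a compact metric space~$V$, then
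  \[ \alpha(G) = \vartheta^*(G,\COP(V)_{\cont}) = \lim_{r\to\infty}\vartheta^*(G,C_r(V)_{\cont}). \]
  \item If~$n \geq 2$ and~$m_D > 0$, then~$m_D = \vartheta(G(D),\CP_{\inv}) = \lim_r \vartheta(G(D),\bC_r^*)$.
  \item If~$C_c^\infty(\R^n) \subseteq X \subseteq C_0(\R^n)\cap L^1(\R^n)$, then~$\Delta_n = \tsp^X(\COP_{\inv}) = \lim_r \tsp^X(\bC_r)$. More precisely, $0 \leq \tsp^X(\bC_r) - \Delta_n = O(r^{-1/(n+1)})$ for fixed~$n$.
\end{enumerate}
\end{theorem}

The thesis has the limit in~(a) only for~$k = 2$. It has the limit in~(e) only for~$X = C_c$ and~$X = C_0 \cap L^1$, and without a rate.

\subsection{Earlier proofs and the present one}
For~(a), (b), and~(d), the proof in~\cite{Bekker} has three stages. P\'olya's theorem is lifted to infinite dimensions to show that the cones~$C_r^*$ intersect in~$\CP$. Exactness is proved by determining the extreme points of a compact part of the cone and applying Choquet's theorem, or is taken from~\cite{DOV} in the case of~$\R^n$. Then a limit of feasible solutions is shown to be feasible. Parts~(c) and~(e) rest on the theorems of~\cite{DDFV} and~\cite{KV}, which use Choquet's theorem, strong duality, and P\'olya's theorem. Part~(e) also needs periodization and smoothing.

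We use none of these steps. Since~$\CP \subseteq C_r^*$, convergence implies exactness, and convergence only asks for one good inequality. For the measurable problems this is the Motzkin--Straus type inequality~\eqref{eq:ms}, which comes from a finite subcover. A variant gives exactness in the general homogeneous setting, where convergence can fail. For the packing problems we write the solutions down. Besides textbook analysis, we quote one theorem from~\cite{Bourgain, FKW}. As in~\cite{Bekker}, it serves only to show that the set~$D$ in~(d) is bounded.

Several ingredients are borrowed. Lemma~\ref{lem:sampling} compares sampling with and without replacement, as in Diaconis and Freedman~\cite{DF}; see also Bomze and De Klerk~\cite{BdK}. Lemma~\ref{lem:cover} is a supersaturation statement in the spirit of Bukh~\cite{Bukh}, and weak compactness is used in a similar way by DeCorte and Pikhurko~\cite{DP} and Castro-Silva~\cite{CS}. The density-point arguments, and the feasible solutions built from independent sets, follow~\cite{Bekker, CS, DOV}. Erd\H{o}s, Meir, S\'os, and Tur\'an~\cite{EMST} used Tur\'an's theorem to count short distances, and for finite graphs the estimate of Lemma~\ref{lem:turan} goes back to~\cite{dKP, PVZ}. The lower bound in~(e) is Cohn and Zhao's proof~\cite{CZ} of the Cohn--Elkies bound.

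\section{P\'olya-type cones and step tensors}

Fix finite measurable partitions~$\mathcal P_1, \mathcal P_2, \dots$ of~$V$, each refining the previous one, that generate the $\sigma$-algebra. The cells of measure zero together form a null set, which we ignore. A function on~$V$ or~$V^k$ is \emph{$j$-step} if it is constant on the cells of~$\mathcal P_j$ or on their products. Averaging over these sets is an orthogonal projection~$P_j$ of finite rank. We have~$P_j \to I$ strongly in~$L^2$, and~$P_j(\phi^{\otimes k}) = (P_j\phi)^{\otimes k}$. The standard simplex is replaced by
\[
  \Phi = \bigl\{\,\phi \in L^2(V) : \phi \geq 0,\ \textstyle\int\phi\,d\mu = 1\,\bigr\}.
\]

On step tensors,~$\tau$ extends to the linear functional~$\tau(B) = \iint B(x,x,v)\,d\mu(x)\,dv$. For~$\phi \in \Phi$ and slice-positive~$A$,
\begin{equation}\label{eq:trace}
  \tau(\phi^{\otimes k}) = \|\phi\|_2^2
  \qquad\text{and}\qquad
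  \tau(P_jA) = \int \sum_{S\in\mathcal P_j}\frac{\langle A_v,\1_S\otimes\1_S\rangle}{\mu(S)}\,dv \leq \tau(A),
\end{equation}
because the functions~$\1_S/\sqrt{\mu(S)}$ are orthonormal.

\begin{lemma}\label{lem:sampling}
Let~$\ell$ be a linear functional on the $j$-step tensors with~$\ell(\phi^{\otimes k}) \geq 1$ for all $j$-step~$\phi \in \Phi$. Then there is a constant~$c$ such that
\[
  \ell(P_jA) \geq \Bigl(1-\frac{c}{k+r}\Bigr)\langle A,\1\rangle \qquad\text{for all $r$ and all } A \in C_r(V,k)^*.
\]
In particular,~$\ell(P_jA) \geq \langle A,\1\rangle$ for all~$A \in \CP(V,k)$.
\end{lemma}

\begin{proof}
Write~$\ell(P_jA) = \langle Z,A\rangle$ with~$Z$ a $j$-step tensor, and put~$m = k+r$. Given points~$x_1,\dots,x_m$ in cells~$S_1,\dots,S_m$, let~$\phi = m^{-1}\sum_i \1_{S_i}/\mu(S_i) \in \Phi$. The mean of~$Z(x_{i_1},\dots,x_{i_k})$ over \emph{all} index tuples is~$\langle Z,\phi^{\otimes k}\rangle \geq 1$. At most a fraction~$\binom k2/m$ of these tuples repeat an index, so~$\T_rZ \geq 1-c/m$ with~$c = k^2\|Z\|_\infty$. Hence~$Z-(1-c/m)\1 \in C_r(V,k)$, and pairing with~$A$ gives the inequality. The last claim follows from~\eqref{eq:inclusion} as~$r \to \infty$.
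\end{proof}

\section{Finite measure spaces}

\subsection{Edge measures}
An \emph{edge measure} of~$H$ is a finite measure~$\rho \geq 0$ on~$V^k$ that is concentrated on a measurable subset of~$E$ and whose~$k$ marginals are absolutely continuous with respect to~$\mu$. Write~$\rho(A) = \int A\,d\rho$. The condition on the marginals makes this meaningful for step tensors and for~$\phi^{\otimes k}$ with~$\phi \in \Phi$. A family~$\cR$ of edge measures is \emph{detecting} if for every~$S$ with~$\mu(S) > \alpha(H)$ some~$\rho \in \cR$ has~$\rho(S^k) > 0$.

\begin{lemma}\label{lem:cover}
Let~$\cR$ be detecting, $t > \alpha(H)$, and~$p \geq 2$. Suppose that a set $K \subseteq \{\,\phi\in\Phi : t^{p-1}\|\phi\|_p^p \leq 1\,\}$ is compact in a topology that makes~$\phi \mapsto \rho(\phi^{\otimes k})$ lower semicontinuous for every~$\rho \in \cR$. Then some finite nonnegative combination~$\rho$ of members of~$\cR$ satisfies~$\rho(\phi^{\otimes k}) \geq 1$ for all~$\phi \in K$.
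\end{lemma}

\begin{proof}
For~$\phi \in K$ and~$S = \{\phi > 0\}$, H\"older's inequality gives~$1 \leq \|\phi\|_p^p\,\mu(S)^{p-1}$, so~$\mu(S) \geq t$. Thus the open sets~$\{\,\phi : a\rho(\phi^{\otimes k}) > 1\,\}$, with~$a > 0$ and~$\rho \in \cR$, cover~$K$. Take a finite subcover and add up the corresponding measures~$a\rho$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let~$\cF$ be a set of slice-positive tensors~$A$ that vanish on~$E$ and have~$\tau(A) = 1$. Let~$\cR$ be detecting, and suppose that for each~$\rho \in \cR$ there are numbers~$\delta_j \to 0$ with
\begin{equation}\label{eq:counting}
  |\rho(P_jA)-\rho(A)| \leq \delta_j\,\tau(A) \qquad\text{for all } A \in \cF\cup\{\,\phi^{\otimes k} : \phi\in\Phi\,\}.
\end{equation}
Then~$\limsup_r\, \sup\{\,\langle A,\1\rangle : A \in \cF\cap C_r(V,k)^*\,\} \leq \alpha(H)$.
\end{theorem}

\begin{proof}
Fix~$t > \alpha(H)$. The set~$K = \{\,\phi\in\Phi : t\|\phi\|_2^2 \leq 1\,\}$ is closed, bounded, and convex, so it is weakly compact. For~$\rho \in \cR$, the functions~$\phi \mapsto \rho((P_j\phi)^{\otimes k})$ are weakly continuous, and by~\eqref{eq:counting} they converge uniformly on~$K$ to~$\phi \mapsto \rho(\phi^{\otimes k})$. So Lemma~\ref{lem:cover} applies with~$p = 2$. It gives an edge measure~$\rho$, again satisfying~\eqref{eq:counting} for some~$\delta_j \to 0$, such that
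\begin{equation}\label{eq:ms}
  t\|\phi\|_2^2+\rho(\phi^{\otimes k}) \geq 1 \qquad\text{for all } \phi\in\Phi.
\end{equation}
Indeed, the second term is at least~$1$ on~$K$, and the first is at least~$1$ outside~$K$.

Apply Lemma~\ref{lem:sampling} to~$\ell = t\tau+\rho$ on the $j$-step tensors. Every~$A \in \cF\cap C_r(V,k)^*$ has~$\rho(A) = 0$, so~\eqref{eq:trace} and~\eqref{eq:counting} give
\[
  \Bigl(1-\frac{c_j}{k+r}\Bigr)\langle A,\1\rangle \leq t\,\tau(P_jA)+\rho(P_jA) \leq t+\delta_j,
\]
with~$c_j$ independent of~$r$ and~$A$. Let~$r \to \infty$, then~$j \to \infty$, then~$t \to \alpha(H)$.
\end{proof}

\begin{corollary}\label{cor:compact}
Let~$H$ be a graph on a compact metric space~$V$ with a finite Borel measure of full support. Suppose that~$H$ has a detecting family in which every~$\rho$ is given by a compact operator~$T$ on~$L^2(V)$, through~$\rho(\psi\otimes\psi) = \langle T\psi,\psi\rangle$. Then~$\limsup_r \ts(H,C_r(V,2)^*) \leq \alpha(H)$.
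\end{corollary}

\begin{proof}
By Mercer's theorem, a continuous positive-semidefinite kernel is a uniformly convergent sum~$A = \sum_i\psi_i\otimes\psi_i$, with~$\int A(x,x)\,d\mu(x) = \sum_i\|\psi_i\|_2^2 = \tau(A)$. For such~$A$, and also for~$A = \phi\otimes\phi$,
\[
  |\rho(P_jA)-\rho(A)| = \Bigl|\sum_i\langle(P_jTP_j-T)\psi_i,\psi_i\rangle\Bigr| \leq \|P_jTP_j-T\|\,\tau(A).
\]
The operator norm tends to~$0$ because~$T$ is compact. So Theorem~\ref{thm:criterion} applies.
\end{proof}

\subsection{The thick setting}
For graphs, the next lemma just says that the Hilbert--Schmidt norm of a positive operator is at most its trace. The extension to~$k > 2$ is the mixed-norm argument of Littlewood and Blei; see~\cite{Grey}.

\begin{lemma}\label{lem:mixed}
Every slice-positive tensor satisfies~$\|A\|_{k/(k-1)} \leq \tau(A)$.
\end{lemma}

\begin{proof}
For~$i$ modulo~$k$, let~$N_i$ be the iterated norm of~$A$, taken first in~$v_1$, then in~$v_2$, and so on, with exponent~$2$ in~$v_i$ and~$v_{i+1}$ and exponent~$1$ in the other variables. By Minkowski's integral inequality, moving the two $L^2$ norms to the inside can only increase~$N_i$. By symmetry, then,~$N_i \leq \int\|A_v\|_2\,dv \leq \tau(A)$. In each variable the reciprocals of the~$k$ exponents have mean~$(k-1)/k$. So H\"older's inequality, applied one variable at a time to~$|A| = \prod_{i}|A|^{1/k}$, gives~$\|A\|_{k/(k-1)} \leq \prod_i N_i^{1/k}$.
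\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(a)}]
An independent set~$I$ of positive measure gives the feasible solution~$\1_I^{\otimes k}/\mu(I)^{k-1} \in \CP(V,k)$, of value~$\mu(I)$. By~\eqref{eq:inclusion}, it remains to check the hypotheses of Theorem~\ref{thm:criterion}. We use the single edge measure~$\rho = \1_E\,\mu^k$.

If~$\mu(S) > \alpha(H)$, then some edge~$(v_1,\dots,v_k)$ consists of density points of~$S$. Along~$U_i \ni v_i$, the fraction of~$U_1\times\dots\times U_k$ in~$S^k$ tends to~$1$, and the fraction in~$E$ has a positive limit. Hence~$\rho(S^k) > 0$. Condition~\eqref{eq:counting} holds because, by Lemma~\ref{lem:mixed},
\[
  |\rho(P_jA)-\rho(A)| = |\langle P_j\1_E-\1_E,A\rangle| \leq \|P_j\1_E-\1_E\|_k\,\tau(A),
\]
and~$P_j\1_E-\1_E$ is bounded by~$1$ and tends to~$0$ in~$L^2$.
\end{proof}

\subsection{The homogeneous setting}
For an edge~$s$, let~$\rho_s$ be the image of~$\nu$ under~$\gamma \mapsto (\gamma s_1,\dots,\gamma s_k)$. Its marginals equal~$\mu$, so it is an edge measure.

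\begin{lemma}\label{lem:orbits}
If~$H$ is homogeneous, then~$\{\,\rho_s : s \in E\,\}$ is detecting.
\end{lemma}

\begin{proof}
Let~$\mu(S) > \alpha(H)$. Fix~$o \in V$ and put~$S' = \{\,\gamma : \gamma o \in S\,\}$. Take a compact set~$C$ of density points of~$S'$ with~$\nu(C) > \alpha(H)$. Since~$\mu(Co) \geq \nu(C)$, there is an edge~$s = (h_1o,\dots,h_ko)$ with all~$h_i \in C$. If~$U$ is a ball around the identity, then~$Uh_i$ is the ball of the same radius around~$h_i$. So for small~$U$, each of the~$k$ conditions~$\gamma h_i \in S'$ fails for less than a fraction~$1/k$ of the~$\gamma \in U$. Hence~$\rho_s(S^k) > 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(b)}]
\emph{Lower bound.} For an independent set~$I$ of positive measure, let~$A(v) = \mu(I)^{-1}\int\prod_i\1_I(\gamma v_i)\,d\nu(\gamma)$. This tensor is completely positive and slice positive, and it vanishes on~$E$. It is continuous because translation is continuous in~$L^1(\Gamma)$. It equals~$1$ on the diagonal, and~$\langle A,\1\rangle = \mu(I)^{k-1}$.

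\emph{The sphere.} If the edge~$s$ has inner product~$u$, then~$\rho_s$ is given by the operator~$T$ for which~$T\psi(x)$ is the mean of~$\psi$ over~$\{\,y : x^{\tr}y = u\,\}$. This operator is compact~\cite{BDOV, DP}. Indeed, it commutes with the orthogonal group, so it acts as a scalar on the spherical harmonics of degree~$l$. Testing on~$(x_1+ix_2)^l$ at the first basis vector shows that the scalar is the mean of~$(u+i\sqrt{1-u^2}\,z_1)^l$ over~$z \in S^{n-2}$. As~$n \geq 3$ and~$|u| < 1$, this tends to~$0$ by dominated convergence. Convergence of the hierarchy now follows from Corollary~\ref{cor:compact}, Lemma~\ref{lem:orbits}, and the lower bound.

\emph{Exactness in general.} Here~\eqref{eq:counting} may fail, so we add to~\eqref{eq:ms} a term that makes~$K$ compact in norm. Let~$A \in \CP(V,k)$ be feasible, and fix~$t > \alpha(H)$ and~$\epsilon > 0$. The space~$V$ is compact and metrizable, so we may choose the partitions with mesh tending to~$0$. Then~$P_jA \to A$ uniformly, and~$\tau(P_jA)$ converges. Pass to a subsequence of the partitions such that~$|\tau(P_jA)-\tau(P_iA)| \leq 2^{-i}\epsilon$ whenever~$i \leq j$. Put
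\[
  R(\phi) = \sum_{i\geq1}\|\phi-P_i\phi\|_2^2
  \qquad\text{and}\qquad
  K = \{\,\phi\in\Phi : t^{k-1}\|\phi\|_k^k+R(\phi) \leq 1\,\}.
\]
By Fatou's lemma, the functions~$\|\phi\|_k$, $R(\phi)$, and~$\rho_s(\phi^{\otimes k})$ are lower semicontinuous on~$\Phi$ in the $L^2$ norm. In particular the bounded set~$K$ is closed. The terms of~$R$ decrease, so~$K$ lies within distance~$i^{-1/2}$ of the finite-dimensional range of~$P_i$, for every~$i$. Hence~$K$ is compact. Lemma~\ref{lem:cover} with~$p = k$ gives an edge measure~$\rho$ with
\[
  t^{k-1}\|\phi\|_k^k+R(\phi)+\rho(\phi^{\otimes k}) \geq 1 \qquad\text{for all } \phi\in\Phi.
\]
For $j$-step~$\phi$ we have~$R(\phi) = \sum_{i\leq j}(\|\phi\|_2^2-\|P_i\phi\|_2^2)$. So the left-hand side equals~$\ell_j(\phi^{\otimes k})$, where
\[
  \ell_j(B) = t^{k-1}\int B(x,\dots,x)\,d\mu(x)+\sum_{i\leq j}\bigl(\tau(B)-\tau(P_iB)\bigr)+\rho(B).
\]
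Lemma~\ref{lem:sampling} gives~$\langle A,\1\rangle \leq \ell_j(P_jA)$. As~$j \to \infty$, the first term of~$\ell_j(P_jA)$ tends to~$t^{k-1}$, the sum is at most~$\epsilon$, and the last term tends to~$\rho(A) = 0$. Thus~$\langle A,\1\rangle \leq t^{k-1}+\epsilon$. Let~$t \to \alpha(H)$ and~$\epsilon \to 0$.
\end{proof}

\section{Packings in compact spaces}

The next lemma is Tur\'an's theorem. We include the well-known proof through the Caro--Wei bound; see~\cite{AS}.

\begin{lemma}\label{lem:turan}
Let~$h\colon V^2 \to [0,1]$ be symmetric. Suppose that every list~$x_1,\dots,x_l$ with~$h(x_i,x_j) < 1$ for all~$i \neq j$ has length at most~$N$. If~$r+2 > N$, then
\[
  \T_r(th-1) \geq 0 \text{ everywhere}, \qquad\text{where } t = \frac{N(r+1)}{r+2-N}.
\]
\end{lemma}

\begin{proof}
Given~$m = r+2$ points, join the indices~$i \neq j$ if~$h(x_i,x_j) = 1$, and let~$d_i$ be the degrees. In a random order, the indices that precede all their neighbors form an independent set of expected size~$\sum_i 1/(d_i+1)$. Therefore~$N \geq \sum_i 1/(d_i+1) \geq m^2/(m+\sum_i d_i)$. It follows that $\sum_{i\neq j}h(x_i,x_j) \geq \sum_i d_i \geq m(m-N)/N = m(m-1)/t$.
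\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(c)}]
If~$(t,Z)$ is feasible with~$Z$ copositive, and~$I$ is a nonempty independent set, then $0 \leq \sum_{x,y\in I}Z(x,y) \leq |I|(t-|I|)$. So~$\vartheta^*(G,\COP(V)_{\cont}) \geq \alpha(G)$.

Put~$N = \alpha(G)$. The pairs of equal or adjacent vertices form an open subset of~$V^2$. Choose a continuous symmetric~$u \geq 0$ that is positive exactly on this set. The function~$\max_{i\neq j}u(x_i,x_j)$ is positive on the compact space~$V^{N+1}$, so it is at least some~$\delta > 0$. Lemma~\ref{lem:turan} applies to~$h = \min(1,u/\delta)$ and shows that~$Z = th-1$ is feasible for~$\vartheta^*(G,C_r(V)_{\cont})$. Its value~$t$ tends to~$N$ as~$r \to \infty$.
\end{proof}

The thesis also states~(c) for the dual programs over measures. These lie between~$\alpha(G)$ and the programs above, by the solution~$|I|^{-1}(\sum_{x\in I}\delta_x)^{\otimes 2}$ and weak duality.

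\section{Euclidean space}

We need one property of~$\bC_r^*$.

\begin{lemma}\label{lem:local}
If~$w \in \bC_r^*$ and~$0 < \lambda(U) < \infty$, then the kernel~$w(y-x)$ on~$U$ lies in~$C_r(U,2)^*$.
\end{lemma}

\begin{proof}
Let~$Z \in C_r(U,2)$. As~$Z$ is integrable, the left-hand side below is weak* continuous in~$w$. So we may assume that~$w = \sum_i c_i\,\psi_i\star\psi_i$, with~$W = \sum_i c_i\,\psi_i\otimes\psi_i$ as in the definition of~$\bC_r^*$. By Fubini's theorem,
\[
  \int_{U^2}w(y-x)Z(x,y)\,dx\,dy = \int_{\R^n}\int_{U^2}W(x+z,y+z)Z(x,y)\,dx\,dy\,dz.
\]
The inner integral is nonnegative, since the translate of~$Z$ by~$z$ lies in~$C_r(U+z,2)$.
\end{proof}

\subsection{Distance-avoiding sets}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(d)}]
For~$n \geq 2$, a measurable subset of~$\R^n$ of positive upper density realizes all sufficiently large distances~\cite{Bourgain, FKW}. So~$D \subseteq (0,b)$ for some~$b$. Let~$H_L$ be the subgraph of~$G(D)$ induced on~$Q_L$, with Lebesgue measure, and put~$\alpha_L = \alpha(H_L)$.

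\emph{Lower bound.} Let~$I \subseteq Q_L$ be independent and of positive measure. The periodic set~$S = I+(L+b)\Z^n$ is independent and has density~$\lambda(I)/(L+b)^n$. Thus~$\alpha_L/(L+b)^n \leq m_D$. Since~$m_D \leq \limsup_L \alpha_L/L^n$ by definition, we get
\begin{equation}\label{eq:cubes}
  m_D = \limsup_{L\to\infty}\alpha_L/L^n.
\end{equation}
With~$S_j = S\cap Q_j$, the functions~$\1_{S_j}\star\1_{S_j}/\lambda(S_j)$ converge boundedly and pointwise to the continuous function~$f(x) = \lambda(I\cap(S-x))/\lambda(I)$. So~$f$ lies in~$\CP_{\inv}$ and is feasible, and~$Mf$ is the density of~$S$. By~\eqref{eq:cubes}, we have~$\vartheta(G(D),\CP_{\inv}) \geq m_D$.

\emph{Upper bound.} Let~$f \in \bC_r^*$ be feasible. By Bochner's theorem,~$f$ is the Fourier transform of a finite measure~$\beta \geq 0$, and dominated convergence gives~$Mf = \beta(\{0\})$. Therefore
\[
  \int_{Q_L^2}f(y-x)\,dx\,dy = \int|\widehat{\1_{Q_L}}|^2\,d\beta \geq L^{2n}Mf.
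\]
By Lemma~\ref{lem:local}, the kernel~$f(y-x)/L^n$ is feasible for~$\ts(H_L,C_r(Q_L,2)^*)$. Hence
\[
  \vartheta(G(D),\bC_r^*) \leq \ts(H_L,C_r(Q_L,2)^*)/L^n.
\]
By~\eqref{eq:cubes}, it now suffices to check that Corollary~\ref{cor:compact} applies to~$H_L$.

For~$d \in D$, let~$\sigma_d$ be the uniform probability measure on the sphere of radius~$d$. Let~$\rho_d$ be the image of~$\lambda\otimes\sigma_d$ under~$(x,z)\mapsto(x,x+z)$, restricted to~$Q_L^2$. This is an edge measure. A set~$S \subseteq Q_L$ with~$\lambda(S) > \alpha_L$ has two Lebesgue density points~$x$, $y$ at some distance~$d \in D$. The continuous function~$\1_S\star\1_S$ is then positive at~$y-x$, so~$\rho_d(S^2) = \int\1_S\star\1_S\,d\sigma_d > 0$. Thus the measures~$\rho_d$ form a detecting family.

The operator of~$\rho_d$ is convolution with~$\sigma_d$, restricted to~$Q_L$. Since~$n \geq 2$, the projection of~$\sigma_d$ to a line is absolutely continuous, so the multiplier~$\widehat{\sigma_d}$ vanishes at infinity. Cutting it off outside large balls approximates the operator in norm by operators with bounded kernels on~$Q_L$. Hence it is compact.
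\end{proof}

\subsection{Sphere packing}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(e)}]
\emph{Lower bound.} Let~$(f,g)$ be feasible for~$\tsp^X(\COP_{\inv})$, and let~$Y \subseteq Q_L$ be nonempty with all distances at least~$1$. Pair~$g$ with~$\phi\star\phi$, where~$\phi \geq 0$ is a sum of narrow bumps of integral~$1$ at the points of~$Y$. As~$g$ is continuous, this gives~$\sum_{x,y\in Y}g(x-y) \geq 0$ in the limit. Consider the positive-semidefinite form~$[\sigma,\sigma'] = \iint f(x-y)\,d\sigma(x)\,d\sigma'(y)$. For the counting measure~$\sigma$ on~$Y$,
\[
  [\sigma,\sigma] \leq \sum_{x,y\in Y}(f+g)(x-y) \leq |Y|\,(f(0)+g(0)).
\]
Let~$\sigma'$ be Lebesgue measure on~$Q_{L+\sqrt L}$. Since~$\int f = 1$, we have~$[\sigma,\sigma'] = (1+o(1))|Y|$ and~$[\sigma',\sigma'] = (1+o(1))L^n$ as~$L \to \infty$, uniformly in~$Y$. The Cauchy--Schwarz inequality gives~$|Y|/L^n \leq (1+o(1))(f(0)+g(0))$. So~$\Delta_n \leq \tsp^X(\COP_{\inv}) \leq \tsp^X(\bC_r)$.

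\emph{Upper bound.} Fix~$L > 0$ and~$0 < \eta < 1$. A subset of~$Q_L$ with all distances at least~$\eta$ has at most~$N = \Delta_n(L/\eta+1)^n$ points, because repeating it with period~$L+\eta$ and scaling by~$1/\eta$ gives a packing. Let~$h\colon\R^n \to [0,1]$ be smooth and even, with~$h(x) = 1$ for~$\|x\| \leq \eta$ and~$h(x) = 0$ for~$\|x\| \geq 1$. Suppose that~$r+2 > N$, and take~$t$ from Lemma~\ref{lem:turan}. Then~$Z(x,y) = t\,h(y-x)-1$ lies in~$C_r(U,2)$ for every~$U \subseteq Q_L$ of positive measure.

Take a nonzero smooth~$\phi\colon\R^n \to [0,1]$ supported in~$Q_L$, and put
\[
  f = \frac{\phi\star\phi}{(\int\phi)^2} \qquad\text{and}\qquad g = (th-1)f.
\]
Both functions lie in~$C_c^\infty(\R^n)$. The function~$f$ is of positive type with integral~$1$, and~$f+g = thf$ vanishes for~$\|x\| \geq 1$.

To see that~$g \in \bC_r$, cut~$Q_L$ into~$j^n$ equal cubes. Choose a Borel set~$U_j \subseteq Q_L$ whose measure in each cube is the integral of~$\phi$ over that cube. The kernels~$\1_{U_j}\otimes\1_{U_j}$ and~$\phi\otimes\phi$ are bounded by~$1$ and have the same integral over each product of two cubes, so the first tends weakly to the second in~$L^2(Q_L^2)$. For every~$w \in \bC_r^*$, Lemma~\ref{lem:local} now gives
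\[
  \Bigl(\int\phi\Bigr)^2\langle w,g\rangle = \int_{Q_L^2}w(y-x)Z(x,y)\phi(x)\phi(y) = \lim_{j\to\infty}\int_{U_j^2}w(y-x)Z(x,y) \geq 0.
\]

So~$(f,g)$ is feasible, with value~$t\int\phi^2/(\int\phi)^2 \leq t/\int\phi$. Letting~$\int\phi \to L^n$ and~$\eta \to 1$, we obtain
\[
  \tsp^X(\bC_r) \leq \Delta_n\Bigl(1+\frac1L\Bigr)^n\frac{r+1}{r+2-\Delta_n(L+1)^n}
\]
whenever the denominator is positive. Take~$L = r^{1/(n+1)}$.
\end{proof}

\section{Conclusion and discussion}

The proof of Theorem~\ref{thm:main} is complete. Parts~(a) and~(e) settle two questions from the conclusion of~\cite{Bekker}: convergence for thick hypergraphs with~$k > 2$, and convergence over Schwartz functions. The thesis also asks about extending convergence from the sphere to other homogeneous spaces. The following example shows that some hypothesis like~\eqref{eq:counting} is needed, and that the condition~$n \geq 3$ in~(b) cannot be dropped.

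\begin{exmp}
Let~$H$ be the graph on the circle~$V = \R/\Z$ that joins~$x$ and~$x \pm 1/5$. It is a union of $5$-cycles, and~$\alpha(H) = 2/5$. We show that~$\ts(H,C_r(V,2)^*) \geq 1/\sqrt5 > 2/5$ for every~$r$.

For small~$\epsilon > 0$, let~$b(x) = \max(0,1-|x|/\epsilon)$ and
\[
  a(x) = 1+(\sqrt5-1)\sum_{l=0}^4\cos(4\pi l/5)\,b(x-l/5).
\]
This function is even and nonnegative, and so are its Fourier coefficients. Moreover~$a(0) = \sqrt5$, $a(\pm1/5) = 0$, and~$\int a = 1$. So~$a(x-y)/\sqrt5$ is feasible with value~$1/\sqrt5$ if it lies in~$C_r(V,2)^*$. For this it suffices that~$a(x_1-x_2)$ is the marginal of a continuous, symmetric, nonnegative function of~$m = r+2$ variables.

Put~$w = \min(a,1)$, $p = \max(a,1)$, and~$N = \binom m2$. For an even continuous function~$q$, let
\[
  F_q(x_1,\dots,x_m) = \prod_{i<j}w(x_i-x_j)\cdot\sum_{i<j}q(x_i-x_j).
\]
Define~$(\Lambda q)(x_1-x_2)$ by omitting the factor~$w(x_1-x_2)$ and integrating over~$x_3,\dots,x_m$. The marginal of~$F_q$ is then~$w\cdot\Lambda q$. We have~$0 \leq w \leq 1$, and~$w = 1$ outside a set of measure~$4\epsilon$. So as~$\epsilon \to 0$, the operator~$\Lambda$ on even continuous functions tends in norm to~$q \mapsto q+(N-1)\int q$, whose inverse is~$q \mapsto q-(1-1/N)\int q$. Since~$1 \leq p \leq \sqrt5$ and~$\int p \to 1$, for small~$\epsilon$ the function~$q = \Lambda^{-1}p$ exists and is at least~$1/N-o(1) > 0$. Then~$F_q \geq 0$, and its marginal is~$wp = a$.
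\end{exmp}

The compactness argument in Lemma~\ref{lem:cover} gives no rate of convergence in~(a), (b), or~(d). A rate would follow from explicit bounds on the measure~$\rho$ in~\eqref{eq:ms} and on the numbers~$\delta_j$ in~\eqref{eq:counting}.

\end{document}
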